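\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\fS}{\mathcal{S}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vom}{\bm{\omega}}
\newcommand{\vzero}{\bm{0}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\diff}[1]{\,\mathrm{d}#1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\csch}{csch}
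\DeclareMathOperator{\sech}{sech}

\title{A short derivation of the linear frequency principle dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks tend to learn low frequencies before high ones. For infinitely
wide two-layer networks whose biases have a large standard deviation $\sigma_b$,
Luo, Ma, Xu and Zhang described this behavior by an explicit operator, the Linear
Frequency-Principle (LFP) operator, with a remainder $O(\sigma_b^{-3})$. We give a
short proof of their theorem: replace the bias density by its value at the origin,
apply Plancherel's identity in the bias, and pass to polar coordinates. The proof
bounds the remainder for arbitrary finite training data and covers ReLU, tanh and
the other usual non-periodic activation functions at once. It also corrects two
constants in the original statement and supplies integrability conditions that are
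missing there. Examples show that the statement is false without amendments of
this kind.
\end{abstract}

\section{Introduction}

A neural network trained by gradient descent usually captures the slowly varying
part of its target first and the oscillatory part later. This observation is known
as the Frequency Principle (F-Principle) or spectral bias
\citep{xu2020,rahaman2019}. \citet{luo2020} made it quantitative for two-layer
networks in the neural tangent kernel (NTK) regime. Their main result, Theorem~1
of that paper,\footnote{Numbering and all comments on the text refer to the arXiv
version of October 2020.} says that the Fourier transform of the residual is
driven, up to $O(\sigma_b^{-3})$, by a multiplication operator plus an operator in
divergence form. Both coefficients are explicit in the Fourier transform of the
activation function.

The original derivation transforms the kernel in both of its variables. This
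requires a distribution $\delta_{\vw}$ supported on a line and three preparatory
lemmas. The Laplace method then merges the two frequencies into one, and a
$(d+1)\times(d+1)$ Jacobian converts the result into an integral over $\sR^d$.
A second calculation, with derivatives of $\delta_{\vw}$, treats the inner weights.

In this work the second frequency never appears, and none of these tools is
needed. We keep each data point in physical space and use the fact that a wide
density is almost constant. For a Gaussian bias,
\begin{equation}\label{eq:flat}
  \abs{\rho_b(b)-\rho_b(0)}\leq \frac{b^2}{2\sqrt{2\pi}\,\sigma_b^{3}}
  \qquad\text{for all } b\in\sR .
\end{equation}
This inequality accounts for the whole remainder. With a constant density, the
average over $b$ is an inner product, which Plancherel's identity evaluates. Polar
coordinates then give the multiplication term. The divergence term is the same
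formula applied to the derivatives of the test function.

The theorem cannot be proved exactly as printed, because in that form it is false.
A factor $2$ is missing from the operator, and a further factor $1/(4\pi^2)$ from
its second term. The hypotheses must also restrict the activation function, the
moments of the weights and the shape of the bias density. For activations such as
ReLU, the zero frequency must be set aside, as is already done in the proofs of
the corollaries of \citet{luo2020}. Theorem~\ref{mainthm} below is the statement
with these amendments. It keeps the rate $\sigma_b^{-3}$, both terms of the
operator, every dimension and arbitrary training data. It includes the Gaussian
bias for which the original proof is written and every activation function named
there.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim}
fixes notation. Section~\ref{sec:lfp} contains the theorem, its proof and its
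application to common activation functions. Section~\ref{sec:examples} gives the
counterexamples to the printed statement, and Section~\ref{sec:discussion}
concludes.

\section{Related works}\label{sec:related}

Approximate LFP equations for ReLU networks are given by
\citet{zhang2019,zhang2021}. The only earlier derivation we know for general
activation functions with a remainder term is that of \citet{luo2020}.
\citet{molina2024} apply the same calculus of $\delta_{\vw}$ to networks without
biases, where the operator is in general nonlocal in frequency. Their formula does
contain the factor $1/(4\pi^2)$.

The ingredients of our proof come from other settings. Taking a Fourier transform
in the bias and then substituting $\vxi=\eta\vw$ is the Fourier slice method of
ridgelet analysis \citep{sonoda2017,sonoda2024}. In that theory,
\citet{sonoda2017} handle unbounded activations by test functions with vanishing
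moments, and \citet{dus2026} multiplies the spectrum of the activation by a power
of the frequency. We use versions of both devices. It is also classical that
uniformly spread basis functions give a translation-invariant kernel
\citep{mackay1998}. For uniform biases and weights on the unit sphere,
\citet{leroux2007} compute the kernel of the step function and \citet{bach2023}
that of the powers of ReLU. Bach also carries out, for the step function, the
polar-coordinate calculation of our step~3, including the factor $2$.

Our contribution is to combine these ideas with \eqref{eq:flat}, so that the full
LFP operator and its remainder follow from one scalar identity. The proof does not
rely on any result of the papers above.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fourier transforms and weighted spaces}

We write $\hat g(\vxi)=\fF[g](\vxi)=\int g(\vx)\E^{-2\pi\I\vxi\cdot\vx}\diff{\vx}$.
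For a tempered distribution $T$ and a function $\phi$ in the Schwartz space $\fS$,
we set $\langle\fF[T],\phi\rangle=\langle T,\hat\phi\rangle$.

For $p\in\sR$, let $L^2_p$ be the space with norm
$\norm{g}_{L^2_p}=\norm{(1+\abs{z})^p g}_{L^2(\sR)}$, so that $\fF[L^2_p]$ is the
Sobolev space $H^p$. Since $1+\abs{z+z'}\leq(1+\abs{z})(1+\abs{z'})$, we have
\begin{equation}\label{eq:shift}
  \norm{g(z'+\cdot)}_{L^2_p}\leq(1+\abs{z'})^{\abs{p}}\norm{g}_{L^2_p}.
\end{equation}
Let $s\geq0$ be an integer and let $\mu$ be a smooth function that is bounded
together with each of its derivatives. By the Leibniz rule, multiplication by
$\mu$ has norm at most $C_s\norm{\mu}_{C^s}$ on $H^s$, and by duality it acts on
$H^{-s}$. The $L^2$ inner product extends to a pairing $(\cdot,\cdot)$ on
$H^s\times H^{-s}$ with $(\bar\mu U,V)=(U,\mu V)$. Plancherel's identity reads
$\int h\overline{G}=(\hat h,\hat G)$ for $h\in L^2_s$ and $G\in L^2_{-s}$.

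\subsection{A class of activation functions}

\begin{defi}
Let $k\geq0$ and $s\geq1$ be integers, and put
$\lambda(\eta)=\bigl(\eta/(\eta+\I)\bigr)^k$. A function $g:\sR\to\sR$ has
\emph{type $(k,s)$} if $g\in L^2_{2-s}$ and $\lambda\hat g\in H^s$.
\end{defi}

The first condition limits the growth of $g$. The second asks that $\hat g$ have
$s$ derivatives in $L^2$ once a pole of order $k$ at the origin is canceled. In
particular $\hat g$ is a continuous function on $\sR\setminus\{0\}$, where
$\hat g(\eta)\hat g(-\eta)=\abs{\hat g(\eta)}^2$ is even. Type $(0,1)$ simply means
$(1+\abs{z})g\in L^2$. Section~\ref{sec:common} gives further examples.

\section{Derivation of the LFP model}\label{sec:lfp}

\subsection{Kernel dynamics}

Consider a two-layer network with neurons $a\sigma(\vw\cdot\vx+b)$, trained with
the square loss on inputs $\vx_1,\dots,\vx_n\in\sR^d$. As in \citet{luo2020}, the
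object of study is the infinite-width equation for the residual $u$,
\begin{equation}\label{eq:dyn}
  \partial_t u(\vx,t)=-\sum_{i=1}^n K(\vx,\vx_i)\,u(\vx_i,t).
\end{equation}
The NTK $K(\vx,\vy)$ is the expected inner product of the parameter gradients of a
neuron at $\vx$ and at $\vy$. For independent $a,\vw,b$ it equals
\begin{equation}\label{eq:K}
  K=K_\sigma+\Exp[a^2]\,(1+\vx\cdot\vy)\,K_{\sigma'},\qquad
  K_g(\vx,\vy):=\Exp_{\vw,b}\bigl[g(\vw\cdot\vx+b)\,g(\vw\cdot\vy+b)\bigr].
\end{equation}
We put $r=\norm{\vw}$ and $u_\rho=\sum_i u(\vx_i,t)\delta(\cdot-\vx_i)$, so that
$\fF[u_\rho](\vxi)=\sum_i u(\vx_i,t)\E^{-2\pi\I\vxi\cdot\vx_i}$.

\subsection{LFP dynamics for two-layer networks}

\begin{assump}\label{assump}
For some integers $k\geq0$ and $s\geq1$:
\begin{enumerate}[(i)]
\item $\sigma$ is locally $H^1$, and $\sigma,\sigma'$ have type $(k,s)$;
\item $a,\vw,b$ are independent, the law of $\vw$ is radially symmetric with no
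atom at $\vzero$, and $\Exp[a^2]$ and $\Exp[r^{2k+2s}]$ are finite;
\item $b$ has density $\rho_b(b)=\sigma_b^{-1}\varrho(b/\sigma_b)$, where $\varrho$
is a fixed probability density such that
$\abs{\varrho(z)-\varrho(0)}\leq Bz^2$ and $\varrho(z)\leq B(1+\abs{z})^{4-2s}$
for some constant $B$.
\end{enumerate}
\end{assump}

Centered Gaussian and uniform biases satisfy (iii) for every $s$. In the notation
of \citet{luo2020}, let $g_1=(\sigma,a\sigma')$ and $g_2=a\sigma'$. For
$\vxi\neq\vzero$ and $j=1,2$, define
\begin{equation}\label{eq:M}
  M_j(\vxi)=\frac{c_d}{\norm{\vxi}^{d-1}}\,
  \Exp_{a,r}\left[\frac1r\,\fF[g_j]\Bigl(\frac{\norm{\vxi}}{r}\Bigr)\cdot
  \fF[g_j]\Bigl(-\frac{\norm{\vxi}}{r}\Bigr)\right],
  \qquad c_d=\frac{\Gamma(d/2)}{\pi^{d/2}}\,\rho_b(0).
\end{equation}

\begin{thm}[Main result: the LFP operator]\label{mainthm}
Under Assumption~\ref{assump}, let $\phi\in\fS(\sR^d)$ be such that $\phi$ and
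$\nabla\phi$ are $O(\norm{\vxi}^{2k})$ at the origin, which is no restriction if
$k=0$. Then every solution of \eqref{eq:dyn} satisfies
\begin{equation}\label{eq:main}
  \langle\partial_t\fF[u],\phi\rangle
  =-\langle\fL[\fF[u_\rho]],\phi\rangle+O(\sigma_b^{-3}),
  \qquad
  \fL[v]=M_1v-\frac{1}{4\pi^2}\nabla\cdot(M_2\nabla v).
\end{equation}
Here $\langle\fL[v],\phi\rangle=\int M_1v\phi+\frac1{4\pi^2}\int M_2\nabla
v\cdot\nabla\phi$, and both integrals converge absolutely for $v=\fF[u_\rho]$.
For every $\sigma_b>0$ the remainder is at most
$C\sigma_b^{-3}\sum_i\abs{u(\vx_i,t)}$ in absolute value, where $C$ depends only on
$\phi$, $\sigma$, $k$, $s$, $B$, the laws of $a$ and $\vw$, and
$\max_i\norm{\vx_i}$.
\end{thm}

\begin{rmk}[Constants]\label{rmk:const}
For a Gaussian bias, $c_d=\Gamma(d/2)/(\sqrt2\,\pi^{(d+1)/2}\sigma_b)$. The operator
printed in \citet{luo2020} is then $\frac12M_1v-\frac12\nabla\cdot(M_2\nabla v)$.
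\end{rmk}

\begin{rmk}[Arbitrary test functions]\label{rmk:zero}
Let $k\geq1$. For any $\phi\in\fS(\sR^d)$, let $T\phi$ be its Taylor polynomial of
degree $2k$ at $\vzero$, multiplied by a fixed smooth cutoff equal to $1$ near
$\vzero$. Applying the theorem to $\phi-T\phi$ gives
\[
  \langle\partial_t\fF[u],\phi\rangle
  =-\langle\fL[\fF[u_\rho]],\phi-T\phi\rangle
  +\sum_{\abs{\alpha}\leq2k}\beta_\alpha\,\partial^\alpha\phi(\vzero)
  +O(\sigma_b^{-3}),
\]
where the sum is $\langle\partial_t\fF[u],T\phi\rangle$ and the
$\beta_\alpha=\beta_\alpha(t,\sigma_b)$ do not depend on $\phi$. Thus
\eqref{eq:main} holds for all Schwartz functions if the singularity of $\fL$ is
regularized in the usual way and $\delta(\vxi)$ and its derivatives are dropped.
Corollaries~1 and~2 of \citet{luo2020} drop such terms as well.
\end{rmk}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
Let $g$ be $\sigma$ or $\sigma'$, let $\vy$ be one of the $\vx_i$, and let
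$\psi\in\fS(\sR^d)$ be $O(\norm{\vxi}^{2k})$ at the origin. Steps 1--3 show that
\begin{equation}\label{eq:scalar}
  \int_{\sR^d}K_g(\vx,\vy)\hat\psi(\vx)\diff{\vx}
  =\int_{\sR^d}m_g(\vxi)\,\E^{-2\pi\I\vxi\cdot\vy}\psi(\vxi)\diff{\vxi}
  +O(\sigma_b^{-3}),
\end{equation}
where $m_g(\vxi)=c_d\norm{\vxi}^{1-d}\,
\Exp_r\bigl[r^{-1}\abs{\hat g(\norm{\vxi}/r)}^2\bigr]$.

\medskip
1. Replace the density by a constant. For fixed $\vw$, put
\[
  G(b)=g(\vw\cdot\vy+b),\qquad
  h(b)=\int_{\sR^d}g(\vw\cdot\vx+b)\,\hat\psi(\vx)\diff{\vx}.
\]
The left side of \eqref{eq:scalar} is $\Exp_{\vw}\int hG\rho_b\diff{b}$. Fubini's
theorem applies because, by the second bound on $\varrho$, Cauchy--Schwarz and
\eqref{eq:shift} with $\abs{2-s}\leq s$, we have
$\Exp_b\abs{g(\vw\cdot\vx+b)G(b)}\leq C_{\sigma_b}(1+r)^{2s}(1+\norm{\vx})^s$.

Translation by $\vw\cdot\vx$ multiplies $\hat g$ by $\E^{2\pi\I\eta\vw\cdot\vx}$,
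so Fourier inversion for $\psi$ gives
\begin{equation}\label{eq:h}
  \hat h=\psi(\eta\vw)\,\hat g=\bar\lambda\theta\cdot\lambda\hat g,
  \qquad\text{where}\quad\theta(\eta):=(1+\eta^{-2})^k\,\psi(\eta\vw).
\end{equation}
The function $\eta\mapsto\psi(\eta\vw)$ vanishes to order $2k$ at $0$, and its
$l$-th derivative is bounded by $C_lr^l$. Each division by $\eta$ costs one
derivative, since $f(\eta)/\eta=\int_0^1f'(\tau\eta)\diff{\tau}$ when $f(0)=0$.
Hence $\theta$ is smooth with bounded derivatives, and
$\norm{\theta}_{C^s}\leq C(1+r)^{2k+s}$. As $\lambda\hat g\in H^s$, this gives
$\norm{h}_{L^2_s}\leq C(1+r)^{2k+s}$, while $\norm{G}_{L^2_{2-s}}\leq C(1+r)^s$ by
\eqref{eq:shift}. By Cauchy--Schwarz,
\[
  \Exp_{\vw}\int_{\sR}(1+\abs{b})^2\abs{hG}\diff{b}
  \leq C\,\Exp(1+r)^{2k+2s}<\infty .
\]
Neither $h$ nor $G$ depends on $\sigma_b$, and
$\abs{\rho_b(b)-\rho_b(0)}\leq B\sigma_b^{-3}b^2$. The left side of
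\eqref{eq:scalar} is therefore
$\rho_b(0)\,\Exp_{\vw}\int hG\diff{b}+O(\sigma_b^{-3})$.

\medskip
2. Apply Plancherel's identity. The function $G$ is real and
$\hat G=\E^{2\pi\I\eta\vw\cdot\vy}\hat g$. With
$P(\vxi)=\E^{-2\pi\I\vxi\cdot\vy}\psi(\vxi)$, equation \eqref{eq:h} yields
\[
  \int_{\sR}hG\diff{b}=(\hat h,\hat G)=(\theta\lambda\hat g,\lambda\hat G)
  =\int_{\sR}\abs{\hat g(\eta)}^2P(\eta\vw)\diff{\eta}.
\]
The last pairing is an ordinary integral because $\lambda\hat g\in L^2$. The
integrand has modulus $\abs{\theta}\abs{\lambda\hat g}^2$, so it is jointly
integrable with respect to $\mathrm{d}\eta$ and the law of $\vw$.

\medskip
3. Pass to polar coordinates. Write $\vw=r\vom$, with $\vom$ uniform on
$\sS^{d-1}$ and independent of $r$. The half-lines $\eta>0$ and $\eta<0$ contribute
equally, by the symmetry $(\eta,\vom)\mapsto(-\eta,-\vom)$. Substituting
$\tau=r\eta$ and using $2\rho_b(0)/\abs{\sS^{d-1}}=c_d$, we get
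\[
  \rho_b(0)\,\Exp_{\vw}\int_{\sR}\abs{\hat g(\eta)}^2P(\eta\vw)\diff{\eta}
  =c_d\int_{\sS^{d-1}}\int_0^\infty
  \Exp_r\Bigl[\frac{\abs{\hat g(\tau/r)}^2}{r}\Bigr]P(\tau\vom)\diff{\tau}\diff{\vom}
  =\int_{\sR^d}m_gP\diff{\vxi}.
\]
The same calculation with $\abs{P}$ shows absolute convergence. This proves
\eqref{eq:scalar}.

\medskip
4. Add the terms. We have $x_l\hat\phi=\fF[\partial_l\phi]/(2\pi\I)$ and
$y_l\E^{-2\pi\I\vxi\cdot\vy}=-\partial_{\xi_l}\E^{-2\pi\I\vxi\cdot\vy}/(2\pi\I)$.
Multiplying \eqref{eq:scalar} for $\psi=\partial_l\phi$ by $y_l/(2\pi\I)$ and
summing over $l$ therefore gives
\[
  \int_{\sR^d}(\vx\cdot\vy)K_{\sigma'}(\vx,\vy)\hat\phi(\vx)\diff{\vx}
  =\frac1{4\pi^2}\int_{\sR^d}m_{\sigma'}\,
  \nabla\E^{-2\pi\I\vxi\cdot\vy}\cdot\nabla\phi\diff{\vxi}+O(\sigma_b^{-3}).
\]
The other two terms of \eqref{eq:K} are given by \eqref{eq:scalar} with
$\psi=\phi$. Now set $\vy=\vx_i$, multiply by $-u(\vx_i,t)$ and sum over $i$. Since
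$M_1=m_\sigma+\Exp[a^2]m_{\sigma'}$ and $M_2=\Exp[a^2]m_{\sigma'}$, we obtain
\eqref{eq:main} with the stated bound.
\end{proof}

\subsection{LFP model for common activation functions}\label{sec:common}

The type of a function can be read from the identity
\begin{equation}\label{eq:type}
  \lambda\hat g=\bigl(2\pi\I(\eta+\I)\bigr)^{-k}\,\fF[g^{(k)}].
\end{equation}

\begin{cor}[ReLU]\label{cor:relu}
For $\sigma=\ReLU$, Theorem~\ref{mainthm} applies with $(k,s)=(2,4)$, and
\[
  M_2=\frac{c_d\,\Exp[a^2r]}{4\pi^2\norm{\vxi}^{d+1}},\qquad
  M_1=\frac{c_d\,\Exp[r^3]}{16\pi^4\norm{\vxi}^{d+3}}+M_2 .
\]
\end{cor}
\begin{proof}
Both $\sigma$ and $\sigma'$ lie in $L^2_{-2}$. As $\sigma''=\delta$, equation
\eqref{eq:type} gives $\lambda\hat\sigma=-1/(4\pi^2(\eta+\I)^2)$. This function and
$\lambda\fF[\sigma']=2\pi\I\eta\lambda\hat\sigma$ lie in every $H^s$. Insert
$\abs{\hat\sigma}^2=(2\pi\eta)^{-4}$ and $\abs{\fF[\sigma']}^2=(2\pi\eta)^{-2}$ into
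\eqref{eq:M}.
\end{proof}

\begin{cor}[Tanh]
For $\sigma=\tanh$, Theorem~\ref{mainthm} applies with $(k,s)=(1,3)$, and
\[
  M_2=\frac{c_d}{\norm{\vxi}^{d-3}}\,
  \Exp\Bigl[\frac{4\pi^4a^2}{r^3}\csch^2\frac{\pi^2\norm{\vxi}}{r}\Bigr],\qquad
  M_1=\frac{c_d}{\norm{\vxi}^{d-1}}\,
  \Exp\Bigl[\frac{\pi^2}{r}\csch^2\frac{\pi^2\norm{\vxi}}{r}\Bigr]+M_2 .
\]
\end{cor}
\begin{proof}
Bounded functions lie in $L^2_{-1}$. Since $\sigma'=\sech^2$ is a Schwartz
function, so are $\lambda\fF[\sigma']$ and, by \eqref{eq:type}, $\lambda\hat\sigma$.
Insert the standard transform $\fF[\sech^2](\eta)=2\pi^2\eta\csch(\pi^2\eta)$ and
$\hat\sigma=\fF[\sigma']/(2\pi\I\eta)$ for $\eta\neq0$ into \eqref{eq:M}.
\end{proof}

More generally, regular behavior at infinity is enough.

\begin{lem}
Let $\sigma$ be locally $H^1$. Suppose that outside a compact set it is smooth,
with $\abs{\sigma^{(l)}(z)}\leq C_l\abs{z}^{p-l}$ for all $l\geq0$ and some integer
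$p\geq0$. Then $\sigma$ and $\sigma'$ have type $(2p+4,\,p+3)$.
\end{lem}
\begin{proof}
Let $g$ be $\sigma$ or $\sigma'$, and let $k=2p+4$ and $s=p+3$. Both
$\abs{z}^{2-s}g$ and $\abs{z}^sg^{(k)}$ are $O(1/\abs{z})$ at infinity. Hence
$g\in L^2_{2-s}$, and a smooth cutoff splits $g$ as $g_0+g_\infty$ with $g_0$ and
$g_\infty^{(k)}$ in $L^2_s$. Then $\lambda\hat g_0\in H^s$, and
$\lambda\hat g_\infty\in H^s$ by \eqref{eq:type}.
\end{proof}

The lemma covers sigmoid, arctan, softsign, softplus, leaky ReLU, ELU, GELU, SiLU
and $\ReLU^\alpha$ for every real $\alpha>1/2$. With Gaussian initialization, the
rest of Assumption~\ref{assump} holds for all $(k,s)$.

\section{Why the printed statement must be amended}\label{sec:examples}

This section is not used in the proof. The printed theorem allows every locally
$H^1$ activation with $\abs{\sigma(z)}\leq C\abs{z}^p$, every Schwartz test
function, every radial weight density and every centered bias of variance
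$\sigma_b^2$. The examples below stay within these hypotheses.

Unless stated otherwise, take $n=1$, $\vx_1=\vzero$, $t=0$, $u(\vx_1,0)=1$, $a=0$,
Gaussian $\vw$ and $b$, and $\phi(\vxi)=\E^{-\pi\norm{\vxi}^2}$. Let
$Z=\vw\cdot\bm{X}$, where $\bm{X}$ is independent of $\vw$ and has density
$\hat\phi$. Then
\[
  -\langle\partial_t\fF[u],\phi\rangle=\int_{\sR}\Phi\rho_b\diff{b},
  \qquad \Phi(b)=\sigma(b)\,\Exp_Z\,\sigma(b+Z).
\]
If $\sigma\in L^2$, steps 2 and 3 hold with $\lambda=1$ by the ordinary Plancherel
identity, and they give $\langle\fL[\fF[u_\rho]],\phi\rangle=\rho_b(0)\int\Phi$.
The remainder in \eqref{eq:main} is then exactly
\[
  R=\int_{\sR}\bigl(\rho_b(0)-\rho_b(b)\bigr)\Phi(b)\diff{b}.
\]

\paragraph{The constants.}
Let $\sigma\geq0$ be a nonzero smooth function supported in $[1,2]$. Then
$\Phi\geq0$ and $\int\Phi>0$. The printed operator gives half of the leading term
$\rho_b(0)\int\Phi$, so its error has order $\sigma_b^{-1}$. The constant in the
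divergence term matters at the same order: for $\Exp[a^2]>0$, $\vx_1\neq\vzero$ and
$\phi=\E^{2\pi\I\vxi\cdot\vx_1-\pi\norm{\vxi}^2}$, that term equals
$\norm{\vx_1}^2\int M_2\E^{-\pi\norm{\vxi}^2}\diff{\vxi}>0$. In the original proof,
the factor $2$ is lost when the two-to-one map
$(\vw,\eta)\mapsto(\eta\vw,\norm{\vw})$ is inverted on $\eta>0$ only. The factor
$1/(4\pi^2)$ is present at the start of its third step and is then dropped.

\paragraph{The bias.}
Keep this $\sigma$ and take the Laplace density
$\rho_b(b)=\E^{-\sqrt2\abs{b}/\sigma_b}/(\sqrt2\sigma_b)$, which has mean $0$ and
variance $\sigma_b^2$. The leading term is $\sqrt\pi$ times the Gaussian one, and
$\sigma_b^2R\to\int\abs{b}\Phi\diff{b}>0$. So the mean and variance determine
neither the constant nor the rate.

\paragraph{The activation function.}
For $\sigma=\sin$, the products in \eqref{eq:M} are products of Dirac masses at the
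same points, and $\fL$ is undefined. The rate can fail even when $\fL$ is defined.
Take $\sigma(z)=\abs{z}(1+z^2)^{-5/4}$, which lies in $H^1(\sR)$. Then $\Phi\geq0$,
and restricting to $\abs{Z}\leq1$ shows that $\Phi(b)\geq c\abs{b}^{-3}$ for
$\abs{b}\geq2$, with $c>0$. By Fatou's lemma,
\[
  \liminf_{\sigma_b\to\infty}\sigma_b^3R
  \geq\frac{1}{2\sqrt{2\pi}}\int_{\sR}b^2\Phi\diff{b}=\infty .
\]
Here $\sigma,\sigma'\in L^2_p$ for every $p<1$. Thus the exponent in the condition
$\sigma,\sigma'\in L^2_1$, which is type $(0,1)$, cannot be lowered.

\paragraph{The zero frequency and the moments.}
For $\sigma=\ReLU$ we have $\Phi(b)=\ReLU(b)^2+O(\abs{b})$, so
$\int\Phi\rho_b\sim\sigma_b^2/2$. No operator proportional to $\sigma_b^{-1}$ can
reproduce this, so the zero-frequency terms of Remark~\ref{rmk:zero} do occur.
Finally, the formula for $M_1$ in Corollary~\ref{cor:relu} is infinite unless
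$\Exp[a^2]$ and $\Exp[r^3]$ are finite.

\section{Discussion}\label{sec:discussion}

The LFP operator is the NTK, written in the frequency domain, with the bias density
replaced by the constant $\rho_b(0)$. This explains the form of the result. A
constant density makes $K_\sigma$ and $K_{\sigma'}$ translation invariant, so they
act by multiplication. The factor $\vx\cdot\vy$ turns one multiplier into an
operator in divergence form, and $\norm{\vxi}^{1-d}$ comes from polar coordinates.
The rate $\sigma_b^{-3}$ measures how flat the density is at the origin.

The remainder bound is uniform for $t\geq0$. Indeed, the matrix
$(K(\vx_i,\vx_j))_{i,j}$ is positive semidefinite, so $\sum_iu(\vx_i,t)^2$ does not
increase. The corrected constants do not affect the analysis of implicit bias and
generalization in \citet{luo2020}, which discards the divergence term and the
overall constant.

Section~\ref{sec:examples} shows that some condition is needed on each of the
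activation function, the weights and the bias. We do not claim that
Assumption~\ref{assump} is the weakest possible. In particular, the moment order
$2k+2s$ was chosen to keep the proof short.

\end{document}
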